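# Small bad instances and local optima for bin-packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the differential approximation ratio, bin-packing is the problem of maximizing the number of unused bins. Demange, Monnot and Paschos analyzed the classical fit algorithms for it through their worst instances of bounded size. We ask how much the small parts of an arbitrary packing reveal about the whole. We first consider *hereditary* algorithms, a class containing first-fit, best-fit and their decreasing versions. For each of them, the worst differential ratio on lists of at most $n$ items is within $O(\log n/n)$ of the worst ratio on all lists, with a constant depending on the algorithm. This rate is attained by a hereditary algorithm of unrestricted running time. Next, we prove that local search is an approximation scheme, for arbitrary item sizes. If no set of bins holding at most $t$ items can be repacked into fewer bins, the differential ratio is $1-O(\log t/t)$. If no set of at most $t$ bins can, the standard ratio is $1+O(\log t/t)$, with no additive term. Finally, we show that the error $O(1/t)$ known for matchings is impossible here: both errors can be $\Omega\big(\sqrt{\log t/\log\log t}\,/\,t\big)$ on arbitrarily long lists.

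## 1 Introduction

Let $I$ be an instance of a minimization problem. Write $\beta(I)$ for its optimal value, $\omega(I)$ for its worst feasible value, and $\lambda_{\mathtt A}(I)$ for the value returned by an algorithm $\mathtt A$. The *standard* ratio of $\mathtt A$ on $I$ is $\lambda_{\mathtt A}(I)/\beta(I)$. The *differential* ratio ([1, 7]) is

$$\delta_{\mathtt A}(I)=\frac{\omega(I)-\lambda_{\mathtt A}(I)}{\omega(I)-\beta(I)},$$

taken to be 1 when the denominator vanishes. We write $\delta_{\mathtt A}$ for its infimum over all instances.

Two common ways of bounding such ratios rest on the hope that a bad solution has a small bad part. One is to study the worst instances of bounded size. The other is local search, which repairs small parts until none can be improved. For maximum matching the hope is justified: a matching with no augmenting path of length at most $t$ has size $1-O(1/t)$ times the optimum ([12]). This paper proves statements of this kind for bin-packing.

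## 2 About bin-packing

An instance of bin-packing (BP) is a list of items with rational sizes in $(0,1]$. A *packing* $P$ is a partition of the items into bins of total size at most 1. A *sub-packing* is a subset of its bins. We write $|P|$ for the number of bins, $n(P)$ for the number of items, and $\beta(P)$ for the least number of bins that can hold these items. The worst solution uses one bin per item. The numbers of *unused* and of *wasted* bins are

$$u(P)=n(P)-|P|,\qquad w(P)=|P|-\beta(P).$$

The differential ratio of $P$ is $\delta(P)=u(P)/(u(P)+w(P))$, with $\delta(P)=1$ when $w(P)=0$. Logarithms are to base 2 unless a base is shown.

Demange, Monnot and Paschos [6] proved that first-fit and best-fit have differential ratio $1/2$, and their decreasing versions $3/4$. Their proofs use the *$n$-worst instances*, that is, the lists attaining

$$\delta^{(n)}_{\mathtt A}=\min\{\delta_{\mathtt A}(L):|L|\le n\}.$$

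They also use a Bellman-like principle: when run on the contents of some of their own bins, these algorithms rebuild the same bins. Their paper ends by calling for a further study of $n$-worst instances. We need only a weak form of the principle.

**Definition 1.** An algorithm is *hereditary* if, for every sub-packing $S$ of any of its outputs, it uses at least $|S|$ bins on the items of $S$, listed in their original order. No bound on its running time is assumed. ∎

**Definition 2.** A packing is *$t$-item optimal* if all its sub-packings with at most $t$ items are optimal. It is *$t$-bin optimal* if all its sub-packings with at most $t$ bins are optimal. ∎

The second property implies the first. Repeated improvement finds a $t$-item optimal packing of $n$ items in $n^{O(t)}$ steps. The same holds for $t$-bin optimality when the sizes are bounded below by a constant. For arbitrary sizes, our statement on $t$-bin optimality is structural rather than algorithmic.

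Our results are the following.

- For every hereditary algorithm, $\delta^{(n)}_{\mathtt A}-\delta_{\mathtt A}=O(\log n/n)$, with a constant depending on $\delta_{\mathtt A}$. This order is attained within the class (theorems 1 and 2).
- Every $t$-item optimal packing has differential ratio $1-O(\log t/t)$. Every $t$-bin optimal packing has standard ratio $1+O(\log t/t)$ (theorem 4). Both facts follow from our main result, theorem 3, which plays the role of the short augmenting path theorem.
- Both errors can be $\Omega\big(\sqrt{\log t/\log\log t}\,/\,t\big)$, even when all sizes exceed $1/11$ (theorem 5).

The worst error of a local optimum is therefore $(\log t)^{\Theta(1)}/t$. We do not determine the exponent of the logarithm.

A differential approximation scheme for BP is already known ([5]). The point of theorem 4 is that *every* local optimum is good, however it was obtained. Local search for BP has been studied as a heuristic ([17]). The robust schemes of [10, 3] improve a packing by repacking few bins, but they work on packings kept in a special rounded form. The optimal value can also be estimated from a small sample of items ([2]). We know of no earlier guarantee tending to 1 for arbitrary local optima, and of no earlier rate for $n$-worst instances.

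Our upper bounds use the grouping of Karmarkar and Karp [13] and the partial coloring lemma of Lovett and Meka [14]. From Hoberg and Rothvoss [11] we take both their bound on the integrality gap and their way of combining partial coloring with the gluing of items. Theorem 2 adapts the three permutations of Newman, Neiman and Nikolov [15], whose link with BP comes from [9].

The additive integrality gap of BP was recently shown to be unbounded ([16]), with lower bounds of order $\log^*n$ ([8]) and then $\sqrt{\log n/\log\log n}$ ([18]). Like [16], the proof of theorem 5 encodes intervals by items and uses nested cells. A gap instance does not by itself give a bad local optimum, because an improving move may choose which bins to open. Remark 1 explains how the two questions are related.

## 3 Preliminary results

**Lemma 1.**

1. *Deleting a bin with $k$ items from a packing decreases $u$ by $k-1$ and decreases $w$ by at most 1.*
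2. *Every packing has a sub-packing with the same values of $u$ and $w$ and with at most $4(u+w)$ items.*

**Proof.** Item 1 holds because deleting items does not increase $\beta$.

For item 2, fix an optimal packing and delete the items that are alone in their bin in both packings. This decreases $n(P)$, $|P|$ and $\beta(P)$ by the same amount. A packing with $u$ unused bins has at most $2u$ items in bins of two or more items. Hence at most $2u+2(u+w)$ items remain. ∎

Let $\mathcal F$ be the set of functions $f:[0,1]\to[0,1]$ such that $f(a)+f(b)\le f(a+b)$ whenever $a+b\le1$. We apply $f$ to a bin, a packing or a list by summing over its items. Every $f\in\mathcal F$ is nondecreasing and satisfies $f(2^{-i})\le2^{-i}$. Moreover, $f(B)\le1$ for every bin $B$.

The Gilmore–Gomory relaxation of BP covers the items fractionally by patterns, a pattern being any multiset of the sizes present with total at most 1. Hoberg and Rothvoss [11] proved that, if its value is $\beta^*(L)$, then $\beta(L)\le\beta^*(L)+O(\log(2+\beta^*(L)))$.

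**Lemma 2.** *For every list $L$,*

$$\sup_{f\in\mathcal F}f(L)\le\beta(L)\le\sup_{f\in\mathcal F}f(L)+O(\log(2+\beta(L))).$$

**Proof.** The first inequality is immediate. For the second, let $(y_j)$ be an optimal dual solution of the relaxation, indexed by the distinct sizes $s_j$. Put

$$f(a)=\max\Big\{\sum_jq_jy_j:\ q_j\in\mathbb Z_{\ge0},\ \sum_jq_js_j\le a\Big\}.$$

Then $f\in\mathcal F$ and $f(s_j)\ge y_j$, so $f(L)\ge\beta^*(L)$. ∎

**Lemma 3** ([14], in the form stated in [11]). *Let $v_1,\dots,v_m\in\mathbb R^N$ and $x\in[0,1]^N$. Let $\mu_1,\dots,\mu_m\ge0$ satisfy $\sum_je^{-\mu_j^2/16}\le N/16$. Then some $x'\in[0,1]^N$ has at least $N/2$ coordinates in $\{0,1\}$ and satisfies $|\langle v_j,x'-x\rangle|\le\mu_j\|v_j\|_2$ for all $j$.*

The next two lemmas are used in section 5 only.

**Lemma 4.** *Consider a nonnegative matrix with column set $\mathcal B$ and column sums at most 1. Let $0<p\le1$ and $s=p|\mathcal B|$. Suppose that the rows are divided into ordered classes $i=0,\dots,J-1$, and that class $i$ has at most $1+2s\,2^{i/8}$ rows, with entries at most $2\cdot2^{-i/2}$. Then there is $x\in[0,1]^{\mathcal B}$, with $\sum_Bx_B=s$ and support of size $O(s+J)$, such that*

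$$|\langle v,x-p\mathbf 1\rangle|=O(2^{-i/16})$$

*whenever $v$ is the sum of an initial part of the rows of class $i$.*

**Proof.** Start from $x=p\mathbf 1$. Repeat the following round as long as the size $M$ of the support exceeds $C_0(s+J)$, where $C_0\ge16$ is a large absolute constant. Each round preserves $\sum_Bx_B=s$.

Put $\theta=16s/M\le1$, and call a column *active* if $0<x_B<\theta$. At least $15M/16$ columns are active. Restrict all rows to the active columns. The *mass* of a set of rows is the sum of its entries, so the total mass is at most $M$.

Cut class $i$ into runs of $\lceil2^{i/4}\rceil$ consecutive rows, the last one possibly shorter. There are $O(s+J)$ runs in all. Cut each run greedily into maximal *segments*, each of which is a single row or has mass at most 400. Two consecutive segments of a run have mass above 400 together. Hence there are at most $M/200+O(s+J)$ segments.

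Apply lemma 3 to the active coordinates of $x/\theta$, with the following vectors:

- the all-ones vector and the sum of each segment, with $\mu=0$;
- the sum of each nonempty proper initial part of a segment of class $i$, with $\mu=2\sqrt i$.

The second family contributes at most $\sum_i(1+2s\,2^{i/8})e^{-i/4}=O(s+1)$ to the sum in lemma 3. So the hypothesis of that lemma holds when $C_0$ is large.

A vector of the second family has $\ell_1$-norm at most 400 and entries at most $4\cdot2^{-i/4}$. Its Euclidean norm is thus at most $40\cdot2^{-i/8}$. For every $v$ as in the statement, the round therefore changes $\langle v,x\rangle$ by at most $80\,\theta\sqrt i\,2^{-i/8}$.

At least $15M/32$ active coordinates end at $0$ or $\theta$, and at most $s/\theta=M/16$ of them end at $\theta$. The support shrinks to at most $19M/32$. The successive values of $\theta$ thus grow geometrically and never exceed 1, so their sum is $O(1)$. The lemma follows. ∎

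The proof of the next lemma is the sampling and alteration argument of Chekuri and Quanrud [4].

**Lemma 5.** *Let $(a_{IB})$ be a nonnegative matrix with column sums at most $\Delta$, and let column $B$ have cost $c(B)\ge0$. Suppose that $0<p\le1$ and that $p\sum_Ba_{IB}\ge1$ for every row $I$. Then some set $S$ of columns, of cost at most $(1+8\Delta(1+4\Delta))\,p\sum_Bc(B)$, satisfies $\sum_{B\in S}a_{IB}\ge1/4$ for every $I$.*

**Proof.** Select each column independently with probability $p$. Fix a row $I$. Choose $m>0$ so that the entries at most $m$ (*light*) and the entries at least $m$ (*heavy*) each carry at least half of the row sum.

The sum of the selected light entries has mean $\mu\ge1/2$ and variance at most $m\mu$. By Chebyshev's inequality it is below $1/4$ with probability at most $4m/\mu\le8m$.

In that event, add heavy columns in increasing order of $c(B)/a_{IB}$ until their entries total at least $1/4$. They then total at most $1/4+\Delta$. Let $\rho$ be the ratio of the last column added. The heavy columns from that one onwards satisfy $p\sum a_{IB}\ge1/4$, so

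$$\frac\rho4\le p\sum_{B\text{ heavy}}c(B)\le\frac pm\sum_Ba_{IB}\,c(B).$$

The repair costs at most $\rho(1/4+\Delta)$. Its expected cost is thus at most $8(1+4\Delta)\,p\sum_Ba_{IB}c(B)$. Summing over the rows and adding the expected cost of the sample proves the lemma. ∎

## 4 The convergence of $n$-worst instances

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $n\ge2$, every packing $P$ with $\delta(P)<1$ has a sub-packing $S$ with at most $n$ items and*

$$\delta(S)\le\delta(P)+\frac{C\log n}{(1-\delta(P))\,n}.$$

*Consequently, every hereditary algorithm with $\delta_{\mathtt A}<1$ satisfies*

$$0\le\delta^{(n)}_{\mathtt A}-\delta_{\mathtt A}\le\frac{C\log n}{(1-\delta_{\mathtt A})\,n}.$$

If $\delta_{\mathtt A}=1$, the difference is of course zero.

**Proof.** Put $\delta=\delta(P)$ and $K=1/(1-\delta)$. A packing has ratio at most $\delta$ exactly when $w>0$ and $u\le(K-1)w$. Replace $P$ by a minimal sub-packing with this property, and write $N,u,w$ for its parameters.

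By item 2 of lemma 1, $N\le4(u+w)$. Moreover, no bin has more than $K$ items. Indeed, by item 1, deleting such a bin would leave parameters with $0\le u'<(K-1)w'$, contradicting minimality.

If $N\le n$ we are done. Otherwise put $p=n/(2N)$ and sort the items by nonincreasing size. A vector $x\in[0,1]^P$ gives each item the weight $x_B$ of its bin. We round $x=p\mathbf 1$ while nearly preserving the weight of every prefix of the sorted list.

First cut the list into at most $pN+1$ groups of at most $\lceil1/p\rceil$ consecutive items. Each group has weight at most 2. Move to a vertex of the polytope of vectors in $[0,1]^P$ with the same group weights and the same value of $\sum_Bx_B$. This vertex has at most $pN+2$ fractional coordinates, and prefix weights have changed by at most 2.

While $r>8$ coordinates are fractional, cut the items of the corresponding bins into at most $r/4+1$ consecutive groups of at most $4K$ items. Move to a vertex in the same way, keeping the integral coordinates fixed. At most $r/4+2\le r/2$ coordinates remain fractional, and prefix weights change by at most $4K$. Finally, round the last fractional coordinates down.

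We obtain a sub-packing $S$ with $|S|\ge p|P|-8$. In every prefix, its number of items is at most $p$ times the length of the prefix plus $\Delta$, where $\Delta=O(K\log n)$. If $\Delta>n/2$, the claim holds for the empty sub-packing. So assume $\Delta\le n/2$, which gives $n(S)\le n$.

Every $f\in\mathcal F$ is nondecreasing with values in $[0,1]$, so summation by parts gives $f(S)\le pf(P)+\Delta$. By lemma 2, $\beta(S)\le p\beta(P)+\Delta+O(\log n)$. Hence, for some $\Delta'=O(K\log n)$,

$$u(S)\le pu+\Delta',\qquad w(S)\ge pw-\Delta'.$$

It follows that

$$\delta(S)\le\frac{pu+\Delta'}{p(u+w)}\le\delta+\frac{8\Delta'}n,$$

the first inequality being trivial when $pw\le\Delta'$.

Now let $P$ be an output of a hereditary algorithm $\mathtt A$. The ratio of $\mathtt A$ on the items of $S$ is at most $\delta(S)$. Letting $\delta(P)$ tend to $\delta_{\mathtt A}$ gives the second statement. ∎

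To prove tightness we need a fixed family of orders in which *every* set of $M$ points has discrepancy $\Omega(\log M)$. The three permutations of [15] do not suffice as they stand, since they can be balanced when $M$ is a power of 3. We therefore place copies of them in intervals of different lengths.

A *label* is a pair $y=(d,z)$, where $d\ge1$ is an integer and $z=z_1z_2\cdots$ is an infinite word over $\{0,1,2\}$ ending in $0101\cdots$. Put $\ell_d=1/(d(d+1))$ and

$$\pi_j(y)=1-\frac1d+\ell_d\sum_{r\ge1}\big((z_r+j)\bmod3\big)3^{-r}\quad(j=0,1,2),\qquad\pi_3(y)=1-\pi_0(y).$$

These numbers are rational and lie in $(0,1)$. Under each $\pi_j$, the labels with a given $d$ and a given prefix of length $R$ are exactly those mapped into a certain interval of length $\ell_d3^{-R}$. No label is mapped to an endpoint of such an interval.

For a multiset $X$ of $M\ge1$ labels, put

$$D_j(x)=|\{y\in X:\pi_j(y)\le x\}|-Mx,\qquad\Lambda(X)=\max_{0\le j\le3}\ \sup_{0\le x\le1}D_j(x).$$

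**Lemma 6.** $\Lambda(X)=\Omega(\log(M+1))$.

**Proof.** Write $\Lambda=\Lambda(X)$. The sum $D_0(x)+D_3(1-x)$ counts the labels of $X$ with $\pi_0(y)=x$. Hence $|D_0|\le\Lambda$ and $\Lambda\ge1/2$. We may therefore assume that $M$ is large and that $\Lambda\le\log M$.

Let $N_d$ be the number of labels of $X$ with first component $d$. Then $|N_d-M\ell_d|\le2\Lambda$. For $d\le M^{1/4}$ we have $M(\ell_d-\ell_{d+1})\ge M^{1/4}/3>4\Lambda$. So the integers $N_d$ with $d\le M^{1/4}$ are distinct. We show that each of them has a signed ternary expansion of small total weight.

Fix $d$ and put $R=\lceil\log_3M\rceil$. For a finite word $v$, let $N(v)$ count the labels $(d,z)\in X$ such that $z$ begins with $v$. We build a word of length $R$ one letter at a time. At step $r=0,\dots,R-1$, with current word $v$, append a letter $a$ maximizing

$$\gamma_r=N\big(v(a-1)\big)-N\big(v(a+1)\big),$$

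where letters are taken modulo 3. The three possible differences sum to zero. So $\gamma_r\ge0$, and any two of the three counts differ by at most $2\gamma_r$. Thus $N(v)=3N(va)+e_r$ with $|e_r|\le4\gamma_r$. Let $e_R$ be the count of the final word. Then

$$N_d=\sum_{r=0}^Re_r3^r,\qquad|e_R-M\ell_d3^{-R}|\le2\Lambda.$$

For $j=0,1,2$, let $x_j$ be the left endpoint of the interval of the final word under $\pi_j$. Consider a label with first component $d$ that first deviates from this word where the word has letter $a$. If its own letter is $a-1$, it precedes $x_j$ for two values of $j$. If its letter is $a+1$, it does so for one value. Summed over $j$, the number of such labels preceding $x_j$ is therefore $\frac32(N_d-e_R)+\frac12\sum_r\gamma_r$. Also $\sum_j(x_j-1+1/d)=\frac32\ell_d(1-3^{-R})$. Hence

$$\sum_{j=0}^2\big(D_j(x_j)-D_j(1-1/d)\big)=\frac32(N_d-M\ell_d)-\frac32(e_R-M\ell_d3^{-R})+\frac12\sum_r\gamma_r.$$

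Since $D_j(1-1/d)=D_0(1-1/d)$, the left side is at most $6\Lambda$. So $\sum_r\gamma_r\le24\Lambda$. Moreover $e_R\le1+2\Lambda\le4\Lambda$. Altogether $\sum_{r=0}^R|e_r|\le100\Lambda$.

We have $\sum_{e\in\mathbb Z^{R+1}}10^{-\|e\|_1}=(11/9)^{R+1}=O(M^{1/5})$. So at most $10^{100\Lambda}\,O(M^{1/5})$ integers have such an expansion. We have found $\lfloor M^{1/4}\rfloor$ of them, and the lemma follows. ∎

**Theorem 2.** *There is a hereditary algorithm $\mathtt A$ with $\delta_{\mathtt A}=135/136$ and $\delta^{(n)}_{\mathtt A}-\delta_{\mathtt A}=\Theta(\log n/n)$.*

**Proof.** For coordinates $a,b\in(0,7)$, a *left item* at $a$ has size $3/60+10^{-4}a$, and a *right item* at $b$ has size $4/60-10^{-4}b$. We define two kinds of *special* bins. Both are feasible and hold 16 items.

- The bin of a label $y$ contains, for each $j=0,\dots,3$, two right items at $2j+\pi_j(y)$, one left item at $2j+\pi_j(y)/2$ and one left item at $2j+(1+\pi_j(y))/2$.
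- A *filler bin* contains one item of size $53/60$ and 15 padding items, each of size at most $1/200$.

Algorithm $\mathtt A$ cuts its input into consecutive runs of 16 items. If all runs are special bins, it outputs them. Otherwise it outputs an optimal packing. Sub-packings of optimal packings are optimal, so $\mathtt A$ is hereditary.

Consider a packing $P$ made of $m$ special bins. Let $X$ be its multiset of labels and $M=|X|$. Let $H(x)$ be the number of right items with coordinate at most $x$, minus the corresponding number of left items. For $\xi\in[0,1]$, a direct count gives

$$H(2j+\xi)=\begin{cases}2D_j(\xi)-D_j(2\xi)&\text{if }\xi\le1/2,\\2D_j(\xi)-D_j(2\xi-1)&\text{if }\xi>1/2.\end{cases}\tag1$$

In particular, $\sup H\ge\Lambda(X)$ when $M\ge1$.

Fix $x$. Give weight 56 to each item of size $53/60$, weight 3 to left items, weight 4 to right items and weight 0 to padding items. Then add $1/10$ to each left item with coordinate above $x$, and subtract $1/10$ from each such right item. The total weight is $56m+H(x)/10$.

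No feasible bin weighs more than 63. Indeed, a left or right item weighs at most 62 times its size, which settles bins with no item of size $53/60$. Apart from padding, the room beside such an item holds at most one item, or two left items, or a left item at $a$ and a right item at $b$ with $a\le b$. In each case the added weight is at most 7.

Hence $\beta(P)\ge8m/9+\Lambda(X)/630$ when $M\ge1$. Also $\beta(P)\ge m-M$, the number of items of size $53/60$. Use the second bound if $M\le m/10$, and the first one with lemma 6 otherwise. In both cases $\beta(P)\ge8m/9+\Omega(\log(m+1))$, so

$$\delta(P)=\frac{15m}{16m-\beta(P)}\ge\frac{135}{136}+\Omega\Big(\frac{\log(m+1)}m\Big).$$

Thus $\delta^{(n)}_{\mathtt A}\ge135/136+\Omega(\log n/n)$.

It remains to approach $135/136$. For each $d\le R$ and each prefix of length $R$, take one label, with multiplicity proportional to $\ell_d$. As $R\to\infty$, all the functions $|D_j|$ are uniformly $o(M)$. By (1), $k=\max H$ is $o(M)$ too.

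The $l$-th smallest left coordinate is at most the $(l+k)$-th smallest right coordinate. So all but $o(M)$ of these items form pairs that fit beside an item of size $53/60$. Add $8M$ filler bins whose padding has total size at most 1. Then $m=9M$ and $\beta(P)\le8M+o(M)$. Hence $\delta_{\mathtt A}=135/136$, and theorem 1 gives the upper bound on the rate. ∎

## 5 Local optima are nearly optimal

For a $t$-item optimal packing, theorem 1 only gives $1-\delta=O(\sqrt{\log t/t})$. The next theorem gives much more. It allows arbitrary costs on the bins, so that it covers both notions of definition 2.

**Theorem 3.** *Let $P$ be a packing with $w(P)>0$, whose bins have positive integer costs $c(B)$ with total $c(P)$. Put $r=c(P)/w(P)$. Then some sub-packing of cost $O(r\log(2r))$ can be repacked into fewer bins. The implied constant is absolute.*

By lemma 2, we need a cheap sub-packing on which $\sum_B(1-f(B))$ is large for every $f\in\mathcal F$. Plain grouping loses a constant for each pair formed by a range of sizes and a range of costs, which is one logarithm too many. We glue similar items and split $1-f(B)$ into two nonnegative parts. The first will lose a constant per range of costs. The second will lose, on average, a constant per range of sizes.

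**Proof.** Note that $r\ge1$. Let $A\ge8$ be a large absolute constant. The constants hidden in $O(\cdot)$ below do not depend on $A$. Put

$$J=\lceil2\log(2Ar)\rceil,\qquad p=2AJ/w(P).$$

If $p>1$, then $c(P)<2AJr$ and $P$ itself will do. So assume $p\le1$.

Delete the bins of cost above $2r$. There are fewer than $w(P)/2$ of them. We still write $P$ for what remains, keeping $r$ and $p$ unchanged. By lemma 1,

$$p\,w(P)\ge AJ,\qquad p\,c(P)\le2AJr.\tag2$$

Call an item *tiny* if its size is at most $2^{-J}$, and write $B^\circ$ for the bin $B$ without its tiny items. *Size class* $i$, for $0\le i<J$, consists of the sizes in $(2^{-i-1},2^{-i}]$. *Cost class* $P_j$ consists of the bins with cost in $[2^j,2^{j+1})$. There are at most $J$ cost classes.

**Step 1: gluing.** Put $k_i=2^{\lfloor i/2\rfloor}$ and $N_i=\lceil2^{7i/8}/p\rceil$, so that $pN_i\le2\cdot2^{7i/8}$.

Treat each cost class separately, for $i=J-1,\dots,0$ in this order. Sort its current items of size class $i$ by increasing size. Cut them into *rows* of $N_i$ consecutive items, the last row possibly shorter. If $i\ge2$, then as long as some bin has $k_i$ items in one row, replace them by a single item of their total size.

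We call such a set of $k_i$ items a *block* of class $i$. The new item has size class $\lceil i/2\rceil<i$, and may be glued again later.

Let $\hat B$ be what $B^\circ$ has become at the end. For $f\in\mathcal F$ and a block $b$ of total size $|b|$, put $\Psi(b)=f(|b|)-\sum_{a\in b}f(a)$. Then

$$1-f(B^\circ)=\big(1-f(\hat B)\big)+\sum_{b\text{ formed in }B}\Psi(b),\tag3$$

and every term on the right is nonnegative. The sets $S_1$ and $S_2$ chosen below do not depend on $f$.

**Step 2: the glued bins.** Fix a cost class $P_j$ and put $s=p|P_j|$. Form a matrix whose columns are the bins of $P_j$ and whose rows are those of step 1. In a row of class $i$, the entry of $B$ is $2^{-i-1}$ times the number of items of $\hat B$ in that row.

Column sums are at most 1. Entries of class $i$ are at most $2\cdot2^{-i/2}$: this is trivial for $i\le1$, and follows from the gluing for $i\ge2$. A bin holds at most $2^{i+1}$ items of class $i$, so this class has at most $1+2s\,2^{i/8}$ rows. Let $x$ be given by lemma 4.

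Fix $f\in\mathcal F$ and a size class $i$. Round each item of this class up to the largest size that occurred in its row.

Under the weights $p\mathbf 1$, each row has total weight at most $pN_i$. So the rounding increases the weighted sum of the values of $f$ by at most $pN_i\,f(2^{-i})\le2\cdot2^{-i/8}$.

Passing from $p\mathbf 1$ to $x$ changes the weighted number of items in any initial part of the rows by $O(2^i2^{-i/16})$. The rounded values of $f$ are nondecreasing and at most $2^{-i}$. By summation by parts, their weighted sum changes by $O(2^{-i/16})$.

Summing over $i$ gives

$$\sum_{B\in P_j}x_Bf(\hat B)\le p\sum_{B\in P_j}f(\hat B)+O(1).$$

Let $S_1$ be the union of the supports of the vectors $x$ over all cost classes. Recall that $x_B\le1$, that $\sum_Bx_B=p|P_j|$ and that $1-f(\hat B)\ge0$. Hence

$$\sum_{B\in S_1}\big(1-f(\hat B)\big)\ge p\sum_{B\in P}\big(1-f(\hat B)\big)-O(J).\tag4$$

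Since $2^j\le2r$ for every nonempty cost class, (2) gives

$$c(S_1)\le\sum_j2^{j+1}\,O(p|P_j|+J)=O(AJr).$$

**Step 3: the blocks.** We now treat all cost classes together. Fix $i\ge2$, write $k=k_i$, and put

$$\alpha_i=k2^{-i},\qquad V_i=4J\,2^{-i/8}+\sqrt{J/i},\qquad G_i=\lceil V_i/(p\alpha_i)\rceil.$$

Then $V_i\le p\alpha_iG_i\le2V_i$ and $\sum_iV_i=O(J)$. A block of class $i$ has size in $(\alpha_i/2,\alpha_i]$. On size class $i$, both functions $a\mapsto f(ka)$ and $a\mapsto kf(a)$ are nondecreasing with values in $[0,\alpha_i]$. In particular, $\Psi(b)\le\alpha_i$.

Let $b^-$ and $b^+$ be the smallest and largest item sizes in a block $b$. In each cost class, a real number lies in $[\min R,\max R)$ for at most one row $R$ of class $i$. So it lies in $[b^-,b^+)$ for at most $JN_i/k\le G_i/2$ blocks of class $i$.

Sort these blocks by $b^-$ and cut them into *groups* of exactly $G_i$ consecutive blocks, leaving fewer than $G_i$ blocks over. For a group $I$, let $l_I$ and $h_I$ be its least and greatest values of $b^-$. Call $b\in I$ *good* if $b^+\le h_I$. Every other block of $I$ has $h_I\in[b^-,b^+)$, so at least $G_i/2$ blocks of $I$ are good.

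Let $m_I\ge0$ be the least value of $\Psi$ on the good blocks of $I$. Then $m_I\ge f(kl_I)-kf(h_I)$. Every $b\in I$ satisfies $\Psi(b)\le f(kb^+)-kf(l_I)$ and $b^-\le h_I$. Therefore

$$\Psi(b)\le m_I+\big[f(kb^+)-f(kb^-)\big]+\big[f(kh_I)-f(kl_I)\big]+\big[kf(h_I)-kf(l_I)\big].$$

Sum this over all blocks of all groups. The first bracket contributes at most $\alpha_iG_i$, by the bound on overlaps. Each of the other two contributes at most $\alpha_iG_i$, because the intervals $[l_I,h_I)$ are disjoint. The blocks left over have total $\Psi$ at most $\alpha_iG_i$. Hence

$$p\sum_{b\text{ of class }i}\Psi(b)\le pG_i\sum_{I\text{ of class }i}m_I+8V_i.\tag5$$

Form a matrix with one column per bin and one row per group. If $I$ has class $i$, let $a_{IB}$ be $2/(pG_i)$ times the number of good blocks of $I$ formed in $B$. Then $p\sum_Ba_{IB}\ge1$.

Add one more row, whose entry for $B$ is one eighth of the free space of the original bin $B$. The total free space is at least $w(P)$. By (2), this row also satisfies the hypothesis of lemma 5.

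We check that the column sums are bounded. A block $b$ of class $i$ contributes at most $2\alpha_i/V_i\le4|b|\sqrt{i/J}$ to its column. The classes of the successive blocks containing a given original item decrease by a factor of at least $3/2$. The sum of $\sqrt{i/J}$ over these classes is thus at most $1/(1-\sqrt{2/3})<6$. So every column sum is at most 25.

Lemma 5 gives a set $S_2$ of cost $O(AJr)$. It has total free space at least 2, and it contains at least $pG_i/8$ good blocks of every group of class $i$. By (5),

$$\sum_{b\text{ formed in }S_2}\Psi(b)\ge\frac p8\sum_b\Psi(b)-O(J).\tag6$$

**Step 4: repacking.** Put $S=S_1\cup S_2$. Its cost is $O(AJr)$. Since $Ar\le2^{J/2}$, we have $|S|\le2^J$ when $A$ is large. By (2), (3), (4) and (6), every $f\in\mathcal F$ satisfies

$$\sum_{B\in S}\big(1-f(B^\circ)\big)\ge\frac p8\sum_{B\in P}\big(1-f(B^\circ)\big)-O(J)\ge\frac p8\,w(P)-O(J)\ge\frac{AJ}8-O(J).$$

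By lemma 2, the non-tiny items of $S$ fit into $|S|-AJ/8+O(J)$ bins. We fix $A$ so large that this is at most $|S|-1$.

Insert the tiny items of $S$ greedily into these $|S|-1$ bins. If one of them did not fit, the total size would exceed $(|S|-1)(1-2^{-J})\ge|S|-2$. This is impossible, since $S$ has free space at least 2. So $S$ can be repacked into fewer bins. As $A$ is now fixed, its cost is $O(r\log(2r))$. ∎

**Theorem 4.** *Let $t\ge2$. Every $t$-item optimal packing $P$ satisfies $\delta(P)\ge1-O(\log t/t)$. Every $t$-bin optimal packing satisfies $|P|\le(1+O(\log t/t))\,\beta(P)$. The implied constants are absolute.*

**Proof.** We may assume $w(P)>0$. If all sub-packings of cost at most $t$ are optimal, theorem 3 gives $t=O(r\log(2r))$, and so $1/r=O(\log t/t)$.

For the first statement, pass to the sub-packing of item 2 of lemma 1, and let the cost of a bin be its number of items. Then $1-\delta(P)=w/(u+w)\le4/r$.

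For the second, use unit costs. No two bins can be merged, so $|P|\le2\beta(P)$. Hence $w(P)=|P|/r\le2\beta(P)/r$. ∎

## 6 Lower bounds for local optima

**Theorem 5.** *For every sufficiently large $t$, there are arbitrarily large $t$-bin optimal (hence $t$-item optimal) packings $P$, with all sizes above $1/11$, for which both $|P|/\beta(P)-1$ and $1-\delta(P)$ are*

$$\Omega\left(\frac1t\sqrt{\frac{\log t}{\log\log t}}\right).$$

The construction uses six kinds of items. Each item has an integer coordinate $x$, and its kind fixes a weight, an offset and a sign.

| kind | $s(x)$ | $s'(x)$ | $\ell(x)$ | $e'(x)$ | $e(x)$ | $z(x)$ |
|---|---|---|---|---|---|---|
| weight | 1 | 2 | 3 | 6 | 7 | 10 |
| offset | 2 | 2 | 1 | $-3$ | $-3$ | $-2$ |
| sign | $+$ | $+$ | $+$ | $-$ | $-$ | $-$ |

The size of the item is $(\text{weight}+\text{offset}/100\pm\varepsilon x)/11$. The rational $\varepsilon>0$ is so small that $\varepsilon|x|\le10^{-4}$ for all coordinates used. We call $\ell(x)$ a *bar* of length $x$. All lengths will be positive.

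**Lemma 7.** *Every set of items of weight at most 10 fits in a bin, and no set of weight at least 12 does. A set of weight 11 fits if and only if it is one of the following:*

- *a store triple $\{s(a),\ell(l),e(b)\}$ with $a+l\le b$;*
- *a tree triple $\{s'(a),\ell(l),e'(b)\}$ with $a+l\le b$;*
- *a pair $\{s(a),z(b)\}$ with $a\le b$.*

**Proof.** Eleven times the size of an item lies between 0.99 and 1.03 times its weight. This proves the first sentence.

A set of weight 11 with positive total offset does not fit. So a fitting set of weight 11 contains exactly one item of kind $e'$, $e$ or $z$. With $z$, the rest is one item $s$. With $e$ or $e'$, the rest has weight 4 or 5. It then has at least two items and at most one bar. Its offset is therefore at least 3, with equality only for one bar and one other item. In the three resulting cases the offsets cancel, and the coordinates decide feasibility. ∎

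The *interval* of a triple is $[a,b)$. The idea of the construction is as follows. To gain a bin, one must move long bars from store triples to tree triples. These bars then pile up along a branch of a tree, which destroys more triples than a small move can pay for.

**Proof of theorem 5.** Let $h$ be the largest integer with $2(20h)^{h(h+1)}\le t$, so that $h=\Theta(\sqrt{\log t/\log\log t})$. Put $Q=20h$, $K=\lceil t/h\rceil$ and $U=4t^2$.

**The packing.** Take an ordered tree with nodes of depths $0,\dots,h-1$. A node $v$ of depth $i$ has $b_v=Q^{2i+2}$ *cells*. If $i<h-1$, it has one child per cell. Then $W=\sum_vb_v$ satisfies $W\le2Q^{h(h+1)}\le t$.

List the nodes in preorder, and give them the decreasing *scales* $\sigma_v=\dots,U^3,U^2,U$. If $v'$ comes after $v$, then

$$(2b_{v'}+1)\,\sigma_{v'}\le\sigma_v.\tag7$$

Node $v$ occupies the interval $T_v=[x_v,x_v+2b_v\sigma_v)$. Its cells are the intervals $[x_v+(2k+1)\sigma_v,\ x_v+(2k+2)\sigma_v)$ for $0\le k<b_v$. The root has $x_v=0$. For any other node, $x_v$ is the left endpoint of the corresponding cell of its parent. By (7), that cell contains $T_v$ and also the right endpoint of $T_v$.

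Let $\tau_1\le\dots\le\tau_I$ list each scale $\sigma_v$ exactly $b_v/Q$ times, so that $I=W/Q$. Put $q_i=2(\tau_1+\dots+\tau_i)$, with $q_0=0$. The packing $P_0$ consists of:

- **(a)** one bin $\{s'(x_v+2k\sigma_v),\ \ell(\sigma_v),\ e'(x_v+(2k+1)\sigma_v)\}$ for each $v$ and each $0\le k<b_v$;
- **(b)** $Q$ bins $\{s(q_{i-1}),\ \ell(3\tau_i),\ e(q_i+\tau_i)\}$ for each *step* $i=1,\dots,I$;
- **(c)** $Q$ bins $\{s(-k),\ z(1-k)\}$ for each $k=1,\dots,K$;
- **(d)** $Q$ bins $\{z(-K)\}$, and $Q/10$ bins of ten items $s(q_I)$ each.

Thus $|P_0|=2W+Q(K+1)+2h\le23t$.

**A better packing.** Form $Q$ pairs $\{s(-k),z(-k)\}$ for each $k=0,\dots,K$. Form $Q$ store triples $\{s(q_i),\ell(\tau_i),e(q_i+\tau_i)\}$ for each $i=1,\dots,I$, using the bars of (a).

At each depth, order the bins of (a) from left to right. Pack the item $s'$ of each such bin, belonging to a node $v$, with a bar of length $3\sigma_v$ from (b) and with the item $e'$ of the next bin. Inside a node the fit is exact. From one node to the next, it is feasible by (7).

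Three items remain at each depth, and two bins hold them. The total is $2W+Q(K+1)+h$ bins, so $w(P_0)\ge h$.

Let $P$ consist of any number of copies of $P_0$. Then $w(P)\ge h|P|/(23t)$ and $n(P)\le10|P|$. This gives both stated bounds. It remains to show that $P$ is $t$-bin optimal.

**Local optimality.** Suppose that a set $S$ of at most $t$ bins of $P$, the *old* bins, is repacked into fewer *new* bins. Every old bin has weight 10 or 11. By lemma 7, the number of bins of weight 11 must increase.

Let $E$ and $E'$ be the decreases in the numbers of store triples and of tree triples. Both are nonnegative, since every item $e$ or $e'$ was in an old triple. Let $\mu$ be the increase in the number of pairs. Then $\mu>E+E'$.

Let $n_k$ be the number of old bins of (c) with index $k$, and fix $k$. At most $\sum_{j\le k}n_j$ new pairs have an item $z$ with coordinate above $-k$. Every other new pair needs an item $s$ with coordinate at most $-k$, and there are $\sum_{j\ge k}n_j$ of these. So $\mu\le n_k$. This holds for every $k$, whence $\mu\le t/K$ and

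$$E+E'<\mu\le h.\tag8$$

The number of intervals containing a point $x$ equals the number of left endpoints at most $x$ minus the number of right endpoints at most $x$. For tree triples this gives, at every $x$,

$$\#\{\text{new tree intervals containing }x\}\le\#\{\text{old tree intervals containing }x\}+E'.\tag9$$

For store triples, note that the new pairs take $\mu$ more items $s$ than the old pairs did, and that all items $s$ in pairs have coordinate at most 0. So for $0\le x<q_I$ the count changes by at most $E-\mu\le-1$:

$$\#\{\text{new store intervals containing }x\}\le\#\{\text{old store intervals containing }x\}-1.\tag{10}$$

**Claim.** *For every node $v$, some new tree interval of length at least $3\sigma_v$ lies inside $T_v$.*

Call a bar *long* if its length is at least $3\sigma_v$. Let $a+1,\dots,a'$ be the steps of scale $\sigma_v$, and let $m_i$ be the number of old bins of step $i$. The old store triples hold $\sum_{i>a}m_i$ long bars.

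Consider the new store triples whose item $e$ comes from a step $i\le a'$. We bound the total length of their intervals in three regions.

- To the left of 0, they have total length at most $tK\le t^2$.
- On $[0,q_{a'})$ we integrate (10). Only old intervals of steps $i\le a'$ meet this region.
- To the right of $q_{a'}$, each extends no further than the old interval with the same item $e$, and that old interval starts before $q_{a'}$.

Their total length is therefore at most

$$t^2+\sum_{i\le a'}3\tau_im_i-q_{a'}\ \le\ \sigma_v+3\sigma_v\sum_{a<i\le a'}m_i-\frac{2\sigma_vb_v}Q.$$

Here we used $q_{a'}\ge2\sigma_vb_v/Q$, $\tau_i\le\sigma_v/U$ for $i\le a$, and $t^2+3t\sigma_v/U\le\sigma_v$.

There are at most $\sum_{i>a'}m_i$ other new store triples. So the store triples hold at least $2b_v/(3Q)-1/3$ fewer long bars than before. Only $E+E'\le h-1$ bars lie outside the new triples. Hence the tree triples hold at least $2b_v/(3Q)-h$ more long bars than before.

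The old tree triples with a long bar are exactly those of the nodes preceding $v$. Their number is thus the number of items $s'$ that these nodes have in $S$. Consequently, at least $2b_v/(3Q)-h$ new tree triples have a long bar together with an item $s'$ of $v$ or of a later node.

Let $v$ have depth $i$. Each of these intervals starts in $T_v$, or in $T_{v'}$ for a node $v'$ that comes after $v$ and is a child of a proper ancestor of $v$. Counting $v$, there are at most $1+Q^2+\dots+Q^{2i}\le2Q^{2i}$ such nodes. If the interval starts in $T_{v'}$, it contains the right endpoint of $T_{v'}$, by (7). If it starts in $T_v$, it lies inside $T_v$ or contains the right endpoint of $T_v$.

No old tree interval contains any of these right endpoints. Indeed, the old intervals meeting the cell assigned to a node all lie in the interval of that node, and all old intervals lie in the interval of the root. By (8) and (9), each of these endpoints lies in fewer than $h$ new intervals. Finally,

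$$\frac{2b_v}{3Q}-h=\frac{40}3\,hQ^{2i}-h>2hQ^{2i},$$

which proves the claim.

An interval of length at least $3\sigma_v$ inside $T_v$ contains a whole cell of $v$. Apply the claim to the root, pass to the child of the cell obtained, and continue down to depth $h-1$. We get $h$ new tree intervals, which are distinct because their lengths decrease. All of them contain one cell of a node of depth $h-1$. No old tree interval meets that cell, so (9) gives $h\le E'$. This contradicts (8). ∎

**Remark 1.** With a bounded number of items per bin, a stronger form of theorem 5 would improve the lower bound of [18] on the integrality gap. Let $t\ge3$, and let $P$ be $t$-bin optimal, with $N>t$ items and at most $K$ items per bin. Apply the first rounding step of theorem 1 with $p=(t-2)/(2N)$. The support $S$ of the resulting vector $x$ has at most $pN+2+p|P|\le t$ bins, so $\beta(S)=|S|$. For every $f\in\mathcal F$,

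$$|S|-f(S)\ge\sum_Bx_B\big(1-f(B)\big)\ge p\,w(P)-2.$$

So $S$ is an instance with at most $Kt$ items whose additive integrality gap is at least $\frac{t-2}{2K}\cdot\frac{w(P)}{|P|}-2$. ∎

## 7 Conclusions

The $n$-worst instances of [6] are informative for every hereditary algorithm. They determine its differential ratio up to $O(\log n/n)$, and no better rate holds for the whole class. Particular algorithms may converge faster: first-fit-decreasing attains its ratio on six items ([6]).

For local optima, the error lies between $\sqrt{\log t/\log\log t}\,/\,t$ and $\log t/t$, up to constant factors, in both the standard and the differential framework. Closing this gap remains open. By remark 1, raising the lower bound with boundedly many items per bin would also advance the integrality gap problem. Bins with many items may behave differently, since the proof of theorem 3 loses a logarithm on them before any integral rounding takes place.

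## References

[1] G. Ausiello, A. D'Atri, and M. Protasi. Structure preserving reductions among convex optimization problems. *J. Comput. System Sci.*, 21:136–153, 1980.

[2] T. Batu, P. Berenbrink, and C. Sohler. A sublinear-time approximation scheme for bin packing. *Theoret. Comput. Sci.*, 410:5082–5092, 2009.

[3] S. Berndt, K. Jansen, and K.-M. Klein. Fully dynamic bin packing revisited. *Math. Program.*, 179:109–155, 2020.

[4] C. Chekuri and K. Quanrud. On approximating (sparse) covering integer programs. In *Proc. SODA*, 2019.

[5] M. Demange, J. Monnot, and V. Th. Paschos. Bridging gap between standard and differential polynomial approximation: the case of bin-packing. *Appl. Math. Lett.*, 12:127–133, 1999.

[6] M. Demange, J. Monnot, and V. Th. Paschos. Maximizing the number of unused bins. *Found. Comput. Decision Sci.*, 26:169–186, 2001.

[7] M. Demange and V. Th. Paschos. On an approximation measure founded on the links between optimization and polynomial approximation theory. *Theoret. Comput. Sci.*, 158:117–141, 1996.

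[8] I. Doron-Arad. Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with three items per bin. arXiv:2611.09447, 2026.

[9] F. Eisenbrand, D. Pálvölgyi, and T. Rothvoß. Bin packing via discrepancy of permutations. *ACM Trans. Algorithms*, 9(3), 2013.

[10] L. Epstein and A. Levin. A robust APTAS for the classical bin packing problem. *Math. Program.*, 119:33–49, 2009.

[11] R. Hoberg and T. Rothvoss. A logarithmic additive integrality gap for bin packing. In *Proc. SODA*, 2017. arXiv:1503.08796.

[12] J. E. Hopcroft and R. M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Comput.*, 2:225–231, 1973.

[13] N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In *Proc. FOCS*, 1982.

[14] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44:1573–1582, 2015.

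[15] A. Newman, O. Neiman, and A. Nikolov. Beck's three permutations conjecture: a counterexample and some consequences. In *Proc. FOCS*, 2012.

[16] OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.

[17] T. Osogami and H. Okano. Local search algorithms for the bin packing problem and their relationships to various construction heuristics. *J. Heuristics*, 9:29–49, 2003.

[18] A. Ripatti. Slot trees and the additive configuration gap in bin packing. arXiv:2612.24601, 2026.
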